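# Enclosing Polyellipsoids with Few Demand Points and Few Foci

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many demand points and how many foci are needed to describe a Euclidean enclosing polyellipsoid up to a relative error $\varepsilon$. Neither number depends on the dimension or on the size of the instance. For the demand points, we prove that Jung's inequality and its extension by Henk hold, with the same optimal constants, for every choice of foci and weights. Hence $\lceil 1/(2\varepsilon+\varepsilon^2)\rceil+1$ demand points suffice, and fewer do not. For the foci, we prove that every polyellipsoid is within an absolute constant factor of a prolate spheroid. Moreover, it is within a factor $1+\varepsilon$ of a polyellipsoid with $\varepsilon^{-4/3}$ foci, up to logarithmic factors, and the exponent $4/3$ is optimal. The result on demand points extends to ordered median polyellipsoids, while those on foci do not.

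## 1. Introduction

In continuous location, the cost of a point $x\in\mathbb R^d$ with respect to a finite set $\mathcal U$ with positive weights $\omega$ is often measured by the *Weber function*
$$\Phi(x)=\sum_{u\in\mathcal U}\omega_u\|x-u\|.$$
Its nonempty sublevel sets $\{\Phi\le r\}$ are the *polyellipsoids* with foci $\mathcal U$ and radius $r$. One focus gives a ball, and two equally weighted foci give a prolate spheroid. More foci give more shapes, although Erdős and Vincze showed that no number of them approximates an equilateral triangle (see [10, 23]).

Blanco and Puerto [5] brought these sets into covering location. Given demand points $\mathcal A$, they look for the translation of the foci that covers $\mathcal A$ with the smallest radius. By Helly's theorem, $d+1$ demand points determine this radius, which leads to their Elzinga–Hearn decomposition. They also propose polyellipsoids as flexible shapes for enclosing data, and study how to select the foci. Since data are often high-dimensional, it is natural to ask how many demand points and foci matter once a small error is tolerated.

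For balls, the question on demand points is settled by Henk's extension [12] of Jung's theorem, as observed by Brandenberg and König [6]; see also Bădoiu and Clarkson [3]. It is shown in [6] that no dimension-free bound exists for general convex containers. For the weighted one-center problem, the core-sets of Kumar and Yıldırım [15] grow with the ratio of the extreme weights.

For the foci, the closest work concerns coresets for the geometric median. These are reweighted subsets of $\mathcal U$ that preserve $\Phi$ up to a factor $1\pm\varepsilon$. Up to logarithms, their optimal size is $\varepsilon^{-2}$ [9, 13], with improvements in low dimension [1, 14]; see also [7]. (The $k$-median lower bound of [8] allows new points, but its argument uses pairs of opposite centers.) Such a guarantee does not control the shape of a polyellipsoid whose radius is within a factor $1+\varepsilon$ of $\min\Phi$, as happens for a thin spheroid.

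In this paper we answer both questions for the Euclidean norm. The number of demand points needed is exactly the same as for a ball. The number of freely placed foci needed to reproduce the shape is $\varepsilon^{-4/3}$ up to logarithmic factors, whatever the radius, the eccentricity or the dimension. For applications to data, this means that additional foci gain at most a constant factor in linear size over a spheroid. It also means that $k$ foci come within a relative error of about $k^{-3/4}$ of any larger number.

Several tools come from the literature on coresets and quadrature: sensitivities [16], greedy subspaces [20], Banaszczyk's theorem for kernel sums [18], chaining over nets of distances [9], and ridge regression [2].

The paper has seven sections. Section 2 deals with the demand points. In Section 3 we compare a polyellipsoid with a chain of cylinders and with a spheroid. Section 4 reduces the number of foci, and Section 5 shows that the exponent cannot be improved. Section 6 treats weighted and ordered median versions, and Section 7 concludes.

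## 2. Enclosing polyellipsoids with few demand points

Throughout, $\|\cdot\|$ is the Euclidean norm, or the operator norm for matrices. The letter $C$ denotes absolute constants that may change from line to line.

Let $\mathcal A\subset\mathbb R^d$ be finite. For $a\in\mathcal A$, the function $f_a(x)=\Phi(a-x)$ is again a Weber function. Put
$$r(S)=\min_x\max_{a\in S}f_a(x),\qquad r_m=\max\{r(S):S\subseteq\mathcal A,\ |S|\le m\}.$$
Helly's theorem gives $r(\mathcal A)=r_{d+1}$.

We first show that, at every non-minimal point, a Weber function is touched from below by a Weber function with a single focus.

**Lemma 1.** *Let $f$ be a Weber function and $g\in\partial f(z)$. Then, for all $y$,*
$$f(z+y)^2\ge f(z)^2+2f(z)\langle g,y\rangle+\|g\|^2\|y\|^2 .$$

*Proof.* Write $g=\sum\omega_u\theta_u$ with $\|\theta_u\|\le1$ and $z-u=\|z-u\|\theta_u$. For $y\ne0$ let $\hat y=y/\|y\|$. Expanding the squares shows that
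$$\big\|\,\|z-u\|\hat y+\|y\|\theta_u\big\|\le\|z+y-u\|.$$
Summing with the weights and using the triangle inequality gives $\big\|f(z)\hat y+\|y\|g\big\|\le f(z+y)$. Now square both sides. ∎

**Theorem 1.** *For $2\le m\le d+1$,*
$$r(\mathcal A)\le\sqrt{\frac{d}{d+1}\cdot\frac{m}{m-1}}\;r_m .$$
*The constant is best possible for every fixed choice of foci and weights.*

*Proof.* We show that every $S$ with $|S|=n\ge3$ has a proper subset $S'$ with
$$r(S')^2\ge\frac{n(n-2)}{(n-1)^2}\,r(S)^2 .$$
Then $\frac m{m-1}r_m^2$ is non-increasing in $m$, and the inequality follows.

Let $z$ be optimal for $S$ and let $r=r(S)$. There are subgradients $g_a\in\partial f_a(z)$ and a probability vector $\alpha$, supported on the points with $f_a(z)=r$, such that $\sum\alpha_ag_a=0$. If some $\alpha_a$ vanishes, or if all $g_a$ vanish, a proper subset already has radius $r$.

Otherwise let $\Gamma=\sum\alpha_a\|g_a\|^2$ and $\gamma_a=\alpha_a\|g_a\|^2/\Gamma$. Choose $b$ with $\alpha_b+\gamma_b\le2/n$. By Lemma 1, for every $y$,
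$$\sum_{a\ne b}\alpha_af_a(z+y)^2\ge(1-\alpha_b)r^2-2r\alpha_b\langle g_b,y\rangle+(1-\gamma_b)\Gamma\|y\|^2\ge r^2\Big(1-\alpha_b-\frac{\alpha_b\gamma_b}{1-\gamma_b}\Big).$$
Divide by $1-\alpha_b$ and use $\alpha_b\gamma_b\le1/n^2$:
$$r(S\setminus\{b\})^2\ge\frac{1-\alpha_b-\gamma_b}{1-\alpha_b-\gamma_b+\alpha_b\gamma_b}\,r^2\ge\frac{1-2/n}{(1-1/n)^2}\,r^2 .$$

For one focus, the vertices of a regular simplex give equality. In general, normalize $\sum\omega_u=1$. Then $|\Phi(x)-\|x\||\le\Phi(0)$, so large regular simplices approach equality. ∎

**Corollary 1.** *For every $\varepsilon>0$ there is $S\subseteq\mathcal A$ with $|S|\le\lceil1/(2\varepsilon+\varepsilon^2)\rceil+1$ and $r(\mathcal A)\le(1+\varepsilon)r(S)$. No smaller bound holds in all dimensions.*

Indeed, this is the least $m$ with $m/(m-1)\le(1+\varepsilon)^2$.

A slightly larger subset can be found with furthest-point searches, as in the Elzinga–Hearn scheme, but without solving subproblems. Normalize $\sum\omega_u=1$, pick $a_0\in\mathcal A$ and put $x_1=a_0-\sum\omega_uu$. At step $t$, let $a_t$ attain $\rho_t=\max_af_a(x_t)$ and take $g_t\in\partial f_{a_t}(x_t)$. If $g_t=0$, stop, since then $r(\{a_t\})=r(\mathcal A)=\rho_t$. Otherwise take the Polyak-type step $x_{t+1}=x_t-\varepsilon\rho_tg_t/\|g_t\|^2$.

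**Proposition 1.** *Let $0<\varepsilon<1/2$. After $T=\lceil\varepsilon^{-1}\log(1+1/\varepsilon)\rceil$ steps, $S=\{a_0,\dots,a_T\}$ and $\rho=\min_t\rho_t$ satisfy*
$$\sqrt{1-2\varepsilon}\,\rho\le r(S)\le r(\mathcal A)\le\rho .$$

*Proof.* Only the first inequality needs proof. Let $D_t$ be the squared distance from $x_t$ to a fixed optimal point for $S$. The triangle inequality gives $D_1\le r(S)^2\le\rho^2$, and Lemma 1 gives
$$D_{t+1}\le(1-\varepsilon)D_t+\varepsilon\,\frac{r(S)^2-(1-\varepsilon)\rho_t^2}{\|g_t\|^2}.$$
If $r(S)^2<(1-2\varepsilon)\rho^2$, the last term is at most $-\varepsilon^2\rho^2$, because $\|g_t\|\le1$. Then $D_{T+1}+\varepsilon\rho^2\le(1-\varepsilon)^T(1+\varepsilon)\rho^2<\varepsilon\rho^2$, which is impossible. ∎

## 3. The shape of a polyellipsoid

We now turn to the foci. Let $P=\{\Phi\le r\}$ and let $x^*$ minimize $\Phi$. If $d=1$ or $r=\Phi(x^*)$, then $P$ is a point or a segment, and two foci describe it exactly. We exclude these cases.

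After a similarity and a rescaling of the weights, we assume that $[-e,e]$ is a diameter of $P$, with $\|e\|=1$, and that $\Phi(x^*)=r-1$. Write $x=te+y$ with $y\perp e$, so that $|t|\le1$ on $P$. Let
$$h(t)=\max\{\|y\|:te+y\in P\},$$
which lies in $(0,2]$ for $|t|<1$. Joining a point of $P$ to $\pm e$ gives
$$h(t)\le\max\Big\{\frac{1+t}{1+s},\frac{1-t}{1-s}\Big\}\,h(s)\qquad(|s|<1).\tag{1}$$

A *cylinder* is a set $Z=Z(s,\ell,\rho)=\{te+y:|t-s|\le\ell,\ \|y\|\le\rho\}$ with $0<\rho\le\ell$. For a point $u$, let $R=\|u-se\|$ and let $b$ be its distance to the axis $\mathbb Re$. We call $u$ *near* if $R\le20\ell$ and *far* otherwise. Define
$$\begin{array}{lll}
\sigma_Z(u)=\ell,&D_{Z,u}(x)=\|x-u\|&\text{if $u$ is near},\\[3pt]
\sigma_Z(u)=(\rho^2+\ell^2b^2/R^2)/R,\quad&D_{Z,u}(x)=\|x-u\|-\langle u-x,u-se\rangle/R\quad&\text{if $u$ is far}.
\end{array}$$
Thus $D_{Z,u}$ differs from the distance to $u$ by an affine function. If $u$ is far, take the origin at $se$ and put $\theta=u/R$. Then, on $Z$,
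$$D_{Z,u}(x)=\frac{\|x\|^2-\langle\theta,x\rangle^2}{\|x-u\|+R-\langle\theta,x\rangle}\le\frac{(\rho+\ell b/R)^2}{R}.\tag{2}$$
Hence $0\le D_{Z,u}\le22\,\sigma_Z(u)$ on $Z$, for near and far points alike.

For $|s|<1$ put
$$\ell_s=(1-|s|)/40,\qquad Z_s=Z\big(s,\ \max\{\ell_s,2h(s)\},\ 2h(s)\big).$$
By (1), $Z_s$ contains all points of $P$ with $|t-s|\le\ell_s$. The total weight of the foci may be arbitrarily large, but the following sum is bounded.

**Lemma 2.** $\sum_u\omega_u\sigma_{Z_s}(u)\le C$ *for all $|s|<1$.*

*Proof.* For a segment $I=[c-v,c+v]\subseteq P$, let
$$\Delta_I(u)=\|z+v\|+\|z-v\|-2\|z\|\ge0,\qquad z=u-c.$$
Since $r-1\le\Phi\le r$ on $P$, we have $\sum\omega_u\Delta_I(u)\le2$. Let $v'$ be the component of $v$ orthogonal to $z$. Reflecting $z-v$ in the line $\mathbb Rz$ gives $\|z+v\|+\|z-v\|\ge2\|z+v'\|$. Therefore
$$\Delta_I(u)\ge\frac{\|v'\|^2}{\|z\|+\|v\|}\ge\frac{\|v\|^2\operatorname{dist}(u,\operatorname{aff}I)^2}{(\|z\|+\|v\|)^3}.\tag{3}$$

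Write $Z_s=Z(s,\ell,\rho)$, where $\ell\le4$. The set $P$ contains a right triangle with its right angle at $se$, one leg of length $\ell/4$ on the axis, and the other leg of length $\rho/2$. There are three cases.

- If $u$ is far, its distances to the lines of the legs are $b$ and at least $\sqrt{R^2-b^2}$. By (3), the two values $\Delta_I(u)$ add up to at least $(\ell^2b^2+\rho^2(R^2-b^2))/(CR^3)\ge\sigma_{Z_s}(u)/C$.
- If $u$ is near and $\ell=\rho$, then $u$ is at distance at least $\ell/C$ from the line of one of the three sides. That side has $\Delta_I(u)\ge\ell/C$.
- If $u$ is near and $\ell=\ell_s$, the segment $I=[(s-40\ell)e,(s+40\ell)e]\subseteq P$ has $\Delta_I(u)\ge40\ell$.

At most four segments are used, and the lemma follows. ∎

**Theorem 2.** *Every polyellipsoid $P$ contains a polyellipsoid $Q$ with at most two, equally weighted, foci such that $P$ lies in a translate of $CQ$.*

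*Proof.* By Lemma 2, there is an affine function $L$ with $L\le\Phi\le L+C$ on $Z_0$. We have $L(0)\le r$ and $L\ge r-1-C$ on $Z_0$. Since $Z_0=-Z_0$, it follows that $\Phi\le r+C$ on $Z_0$. By convexity, $x^*+(Z_0-x^*)/(C+1)\subseteq P$.

On the other hand, $P\subseteq40Z_0$ by (1). Finally, $Z_0$ is within a factor $\sqrt2$ of its inscribed ellipsoid of revolution. As $\rho\le\ell$, that ellipsoid is a prolate spheroid or a ball. ∎

## 4. Polyellipsoids with few foci

In this section we approximate a Weber function on several cylinders at once, and then glue the approximations together.

Fix cylinders $Z^1,\dots,Z^J$ with axis $\mathbb Re$. Let $\sigma=\sum_j\sigma_{Z^j}$ and $X=\{(j,x):x\in Z^j\}$. For $u\in\mathbb R^d$, define on $X$ the function
$$\psi_u(j,x)=D_{Z^j,u}(x)/\sigma(u)\in[0,22].$$

### 4.1. Expansion around a subspace

We need a version of the distance nets of [9].

**Lemma 3.** *Let $z_1,\dots,z_n$ lie in the unit ball, with $n\ge2$, and let $1/n\le\gamma\le1$. The ball can be split into $\exp(C\gamma^{-2}\log n)$ classes, on each of which every function $\langle x,z_i\rangle$ and $\|x-z_i\|$ varies by at most $5\gamma$.*

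*Proof.* Start from $v=0$. While $|\langle x-v,z_i\rangle|>\gamma$ for some $i$, add $\pm\gamma z_i$ to $v$ so that $\|x-v\|^2$ drops by at least $\gamma^2$. This stops within $\gamma^{-2}$ steps. The final $v$ defines a class on which the inner products vary by at most $2\gamma$.

For the distances, record a point $z_l$ nearest to $x$, the number $\lfloor\|x-z_l\|/\gamma\rfloor$, and the class of $x$ for the unit vectors in the directions $z_i-z_l$. If $x$ and $x'$ have the same record, then
$$\big|\|x-z_i\|^2-\|x'-z_i\|^2\big|\le\gamma(\|x-z_l\|+\|x'-z_l\|)+4\gamma\|z_i-z_l\|\le5\gamma(\|x-z_i\|+\|x'-z_i\|).\qquad∎$$

Let $e^\perp=V\oplus W$ be an orthogonal decomposition. Write
$$x=\bar x+q\hat x,\qquad u=\bar u+\tau\hat u,\qquad p=\langle\hat x,\hat u\rangle,$$
where $\bar x,\bar u\perp W$, $q,\tau\ge0$, and $\hat x,\hat u$ are unit vectors of $W$. The function $\psi_u$ depends on $\hat x$ and $\hat u$ only through $p$. Let $F$ and $G$ be its value and its derivative at $p=0$, and define $H$ by
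$$\psi_u=F+Gp+H.$$
If $W=0$, we set $\hat x=\hat u=0$ and $G=H=0$. A subscript $i$ refers to a point $u_i$, and $\tau/b$ means $0$ when $b=0$.

**Lemma 4.** *For any points $u_1,\dots,u_n$, with $n\ge2$, the following hold.*

1. *There are $\varphi_1,\dots,\varphi_n$ in the unit ball of $\mathbb R^n$ such that, at every point of $X$, each of the vectors $(F_i)_i$, $(G_i)_i$ and $(1)_i$ has the form $(\langle\varphi_i,\chi\rangle)_i$ with $\|\chi\|\le C\sqrt J$.*
2. *$|H_i|\le Cp_i^2$ and $|\psi_i-F_i|\le C\tau_i/b_i$. The set of vectors $(F_i)_i$ has a $1/n$-net in $\ell_\infty$ of size at most $J(Cn)^{\dim V+2}$.*
3. *For $1/n\le\gamma\le1$, the set $X$ splits into $J\exp(C\gamma^{-2}\log n)$ classes such that the values at any two points of a class satisfy, for all $i$,*
$$|\psi_i-\psi_i'|\le C\gamma,\qquad|H_i-H_i'|\le C\gamma(|p_i|+|p_i'|).$$

*Proof.* The factor $\sigma_{Z^j}(u)/\sigma(u)\in[0,1]$ depends neither on $x$ nor on $\hat u$. So it suffices to consider $\psi=D_{Z,u}/\sigma_Z(u)$ for one cylinder, with near and far points treated separately. The vectors in (1) are then concatenated, rescaled and regarded as elements of their span. By similarity, assume $Z=Z(0,1,\rho)$. Put $Y=y/\rho$, and let $\bar Y$ be its projection on $V$.

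*Far points.* Write $u/R=\cos\alpha\,e+\sin\alpha\,\beta$, with $\beta\perp e$ a unit vector (or $\beta=0$ if $b=0$). Use the variables $X_1=t$, $X_2=\|Y\|^2$ and $X_3=\langle Y,\beta\rangle$. The numerator in (2) is
$$X_1^2\sin^2\alpha+\rho^2X_2-2\rho\sin\alpha\cos\alpha\,X_1X_3-\rho^2X_3^2\sin^2\alpha,$$
and its coefficients have modulus at most $R\sigma_Z(u)$. The denominator is
$$R\Big(\sqrt{1-2\langle\theta,x\rangle/R+\|x\|^2/R^2}+1-\langle\theta,x\rangle/R\Big).$$
As $R>20$, it is holomorphic with real part at least $R$ on the complex polydisc $|X_l|\le2$. Hence $\psi=\sum_kc_kX^k$ with $|c_k|\le C2^{-|k|}$, and the derivatives of order at most three are bounded for $|X_l|\le3/2$. Moreover,
$$X_3=\langle\bar Y,\beta\rangle+(q/\rho)(\tau/b)\,p,\qquad|\langle\bar Y,\beta\rangle|+\tau/b\le\sqrt2 .$$

Writing $\langle\bar Y,\beta\rangle^l=\langle\bar Y^{\otimes l},\beta^{\otimes l}\rangle$ in the series for $F$ and $G$ gives (1). Taylor's formula gives the inequalities in (2). It also shows that, in the variables $t,\|Y\|^2,\langle\bar Y,\beta\rangle,q/\rho,p$, the partial derivatives of $\psi$ are $O(1)$ and those of $H$ are $O(|p|)$.

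*Near points.* We may assume $\tau>0$ when discussing $G$ and $H$, since otherwise both vanish. Put $\delta=\|\bar x-\bar u\|$, $A=\delta^2+q^2+\tau^2$ and $\phi(z)=\sqrt{1-z}-1+z/2$. Then
$$F=\sqrt A,\qquad G=-q\tau/\sqrt A,\qquad H=\sqrt A\;\phi(2q\tau p/A).$$
We have $|\phi(z)|\le z^2/2$ on $[-1,1]$, $|\psi-F|\le2\tau$ and $b\le20$. These give the inequalities in (2).

The function $F$ is the distance between the bounded points $(\bar x,q,0)$ and $(\bar u,0,\tau)$. The kernel $\|v\|+\|w\|-\|v-w\|$ is positive semidefinite [19], so (1) holds for $F$. Next,
$$G=-\pi^{-1/2}\int_0^\infty\big(qe^{-\lambda q^2}\big)\big(\tau e^{-\lambda\tau^2}\big)\,e^{-\lambda\|\bar x-\bar u\|^2}\lambda^{-1/2}\,d\lambda .$$
The Gaussian kernel is an inner product of unit vectors. So $G$ is an inner product of vectors with squared norms $q/\sqrt2$ and $\tau/\sqrt2$, which proves (1).

Let $\zeta=\|\hat x-\hat u\|=\sqrt{2-2p}$, so that $\psi=\sqrt{\delta^2+(q-\tau)^2+q\tau\zeta^2}$. Each of $\psi$, $F$ and $Gp$ is $C$-Lipschitz in $(\delta,q,\zeta)$, hence so is $H$. For $|p|\le1/2$, the formula for $H$ shows that its partial derivatives are $O(|p|)$. Thus they are $O(|p|)$ throughout.

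*Conclusion.* In both cases $F$ is $C$-Lipschitz in $(t,\bar Y,q/\rho)$, which gives the net in (2). By Lemma 3, there is a partition of the size stated in (3) on whose classes the following vary by $O(\gamma)$: the scalars $t,\|Y\|^2,q/\rho$, all $\zeta_i$ and $p_i$, the $\delta_i$ of near points, and the $\langle\bar Y,\beta_i\rangle$ of far points. Integrate the derivative bounds along a segment in these variables. Since $p_i$ is monotone along it, (3) follows. ∎

### 4.2. The reduction step

We use three standard results. Here $g$ is a standard Gaussian vector.

- **Banaszczyk's theorem** [4]. If $\|v_i\|\le2$ and $\mathcal N$ is a seminorm, there are signs $\xi_i$ with $\mathcal N(\sum\xi_iv_i)\le C\,\mathbb E\mathcal N(g)$.
- **Gaussian matrix series** [22]. For matrices $A_i$ with at most $n\ge2$ rows and columns, $\mathbb E\|\sum g_iA_i\|\le C\sqrt{\log n}\,\max\{\|\sum A_iA_i^T\|,\|\sum A_i^TA_i\|\}^{1/2}$.
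- **Dudley's chaining bound** [17]. Let $K\subset\mathbb R^n$ lie in the ball of radius $\lambda$ about $0$. Suppose that, for each $\gamma\in[1/n,1]$, it is covered by $J\exp(C\gamma^{-2}\log n)$ sets of diameter $\gamma\lambda$. Then $\mathbb E\sup_{v\in K}|\langle g,v\rangle|\le C\lambda\log^{3/2}(Jn)$. The same holds with random signs in place of $g$.

**Proposition 2.** *For every finitely supported probability measure $\mu$ on $\mathbb R^d$ and every $N\ge2$, there is a probability measure $\mu'$ with at most $N$ atoms such that*
$$\sup_X\Big|\int\psi_u\,d(\mu-\mu')(u)\Big|\le C(J\log N)^CN^{-3/4}.$$

*Proof.* Let $\mu$ have $n$ atoms $u_i$ with masses $\mu_i$. Write $\lesssim$ for inequalities up to a factor $C(J\log n)^C$. It suffices to pass to at most $7n/8$ atoms with error $\lesssim n^{-3/4}$. On iterating, the sum of the errors is dominated by the last one. Since $\psi$ is bounded, we may assume that $n$ is large.

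*Step 1: the subspace.* Let $m=\lceil\sqrt n\rceil$ and $\kappa=6(\log n)/m$. Whenever $\tau_i\le b_i/n$, we redefine $\hat u_i$, $p_i$ and $H_i$ to be zero. By Lemma 4(2), this costs $O(1/n)$ in the expansion of $\psi_i$. We claim that $V$ can be chosen with $\dim V\le2m$, with $W=0$ or $\dim W>m$, and with
$$\Big\|\sum\mu_i\hat u_i\hat u_i^T\Big\|\le\kappa.\tag{4}$$

If $d\le2m+1$, take $W=0$. Otherwise start from $V=0$ and, while (4) fails, add a top unit eigenvector $z$ to $V$. This decreases $\sum\mu_i\log(\tau_i^2/b_i^2+n^{-2})$ by at least $\frac12\sum\mu_i\langle z,\hat u_i\rangle^2>\kappa/2$. That sum ranges over an interval of length at most $3\log n$, so there are at most $m$ steps.

With $\varphi_i$ from Lemma 4, put
$$\Sigma=\sum\mu_i\varphi_i\varphi_i^T,\qquad T=(\Sigma+4\kappa\,\mathrm{Id})^{-1/2},\qquad\tilde\varphi_i=T\varphi_i .$$
Then
$$\|\tilde\varphi_i\|\le\|T\|\le\frac1{2\sqrt\kappa},\qquad\Big\|\sum\mu_i\tilde\varphi_i\tilde\varphi_i^T\Big\|\le1.\tag{5}$$

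*Step 2: deleting atoms.* Let $I=\{i:\mu_i\le2/n\}$, so that $|I|\ge n/2$. On pairs $(g,g')\in\mathbb R^n\times\mathbb R^I$, consider the three seminorms
$$\max_\chi|\langle g,\chi\rangle|,\qquad\sup_X\Big|\sum_Ig_i'\mu_iH_i\Big|,\qquad\Big\|\sum_Ig_i'\mu_i\hat u_i\tilde\varphi_i^T\Big\|.$$
Here $\chi$ runs over representatives, as in Lemma 4(1), of the vector $(1)_i$ and of the net in Lemma 4(2).

The Gaussian mean of the first seminorm is $\lesssim\sqrt m$. By (4), $\sum_I\mu_i^2p_i^2\le2\kappa/n$. So Lemma 4 and chaining bound the mean of the second by $\lesssim\sqrt{\kappa/n}$. By (4) and (5), both matrix variances in the third are at most $2/n$, so its mean is at most $C\sqrt{(\log n)/n}$.

Apply Banaszczyk's theorem to the vectors $(\frac n2\mu_i\varphi_i,e_i)$, $i\in I$, where $e_i$ is the standard basis of $\mathbb R^I$. As seminorm take the sum of the three, each divided by its bound. We obtain signs $\xi_i$, extended by zero outside $I$, such that everywhere on $X$
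$$\Big|\sum\xi_i\mu_i\Big|+\Big|\sum\xi_i\mu_iF_i\Big|+\Big|\sum\xi_i\mu_iH_i\Big|\lesssim n^{-3/4},\qquad\Big\|\sum\xi_i\mu_i\hat u_i\tilde\varphi_i^T\Big\|\le\eta\sqrt\kappa,\tag{6}$$
where $\eta=Cn^{-1/4}<1$. After a global change of sign, at most $3n/4$ of the masses $(1+\xi_i)\mu_i$ are nonzero.

*Step 3: repairing the linear term.* The terms $G_ip_i$ are not yet accurate enough. We multiply the new masses by $1-\eta$ and spend the remaining mass on new points. Let
$$c_i=\mu_i-(1-\eta)(1+\xi_i)\mu_i=\eta\mu_i-(1-\eta)\xi_i\mu_i,$$
$$M=\sum c_i\hat u_i\tilde\varphi_i^T,\qquad w_i=M\tilde\varphi_i/\eta\in W.$$
By (4)–(6) and the Cauchy–Schwarz inequality, $\|M\|\le2\eta\sqrt\kappa$. Hence $\|w_i\|\le1$ and $\|\sum\mu_iw_iw_i^T\|\le4\kappa$.

Define a random point $U$ as follows. Draw $i$ from $\mu$, draw $z$ uniformly from the unit sphere of $W\cap w_i^\perp$, and put
$$\hat U=w_i+\sqrt{1-\|w_i\|^2}\,z,\qquad U=\bar u_i+\tau_i\hat U .$$
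If $W=0$, put $U=u_i$. The point $U$ has the same $F$ and $G$ as $u_i$. Also $\mathbb E[\hat U\mid i]=w_i$ and $\mathbb E\langle\hat x,\hat U\rangle^2\le4\kappa+1/m\le5\kappa$.

We now expand the error $\sum c_i\psi_i-\eta\,\mathbb E\psi_U$.

- The $F$-terms give $-(1-\eta)\sum\xi_i\mu_iF_i$.
- The $H$-terms give $-(1-\eta)\sum\xi_i\mu_iH_i+O(\eta\kappa)$, because $|H|\le Cp^2$.
- Writing $G_i=\langle\varphi_i,\chi\rangle$, the $G$-terms give
$$\big\langle\hat x,\,(MT^{-1}-MT\Sigma)\chi\big\rangle=4\kappa\langle\hat x,MT\chi\rangle,$$
whose modulus is at most $4\eta\kappa\|\chi\|$.

By (6) and $\eta\kappa\lesssim n^{-3/4}$, the error is $\lesssim n^{-3/4}$.

*Step 4: sampling the new points.* Take $\lfloor n/8\rfloor$ independent copies of $U$. Symmetrize, and apply chaining with Lemma 4(3) conditionally on the sample. For some outcome, the empirical mean of $\psi$ is within $\lesssim n^{-1/2}$ of $\mathbb E\psi_U$ on all of $X$. These points receive total mass $\eta$, so the added error is $\lesssim n^{-3/4}$.

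The resulting measure has at most $7n/8$ atoms. By (6), its mass differs from one by $\lesssim n^{-3/4}$. Normalizing it completes the proof. ∎

### 4.3. On the number of foci

**Theorem 3.** *Let $0<\varepsilon<1/2$. For every polyellipsoid $P\subset\mathbb R^d$ there are a point $z\in P$ and a polyellipsoid $Q\subset\mathbb R^d$ with at most $C\varepsilon^{-4/3}\log^C(1/\varepsilon)$ foci such that*
$$z+(1-\varepsilon)(P-z)\subseteq Q\subseteq P.\tag{7}$$

*Proof.* We may assume that $\varepsilon$ is small, and we normalize $P$ as in Section 3. Let $s_j=1-(39/40)^j$ and $s_{-j}=-s_j$ for $0\le j\le j_0$, where $j_0$ is the first index with $s_{j_0}\ge1-\varepsilon^6$. We use the $J=O(\log(1/\varepsilon))$ cylinders $Z^j=Z_{s_j}$. Since $s_{j+1}=s_j+\ell_{s_j}$ for $j\ge0$, they cover
$$P_0=P\cap\{|t|\le1-\varepsilon^6\}.$$

By Lemma 2, $\Lambda=\sum\omega_u\sigma(u)\le CJ$. Apply Proposition 2 to $\mu_u=\omega_u\sigma(u)/\Lambda$. Let $\Phi'$ be the Weber function with weights $\omega'_u=\Lambda\mu'_u/\sigma(u)$. Each function
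$$E_j=\sum_u(\omega_u-\omega_u')D_{Z^j,u}$$
differs from $\Phi-\Phi'$ by an affine function. On $Z^j$ it satisfies $|E_j|\le\vartheta$, where $\vartheta=C(J\log N)^CN^{-3/4}$.

Let $0\le j<j_0$ and $s=s_{j+1}$. The affine function $E_j-E_{j+1}$ is at most $2\vartheta$ in modulus on $Z^j\cap Z^{j+1}$. This set contains the segment $[(s-\ell_s)e,se]$ and the disc $\{se+y:\|y\|\le h(s)\}$. By (1), a point of $P$ with $t\ge s$ has $t-s\le40\ell_s$ and $\|y\|\le2h(s)$. So $|E_j-E_{j+1}|\le C\vartheta$ at all such points.

Telescoping, and arguing symmetrically for $t\le0$, gives $|E_0|\le CJ\vartheta$ on $P_0$. We choose $N\le C\varepsilon^{-4/3}\log^C(1/\varepsilon)$ so that
$$|E_0|\le\varepsilon/20\quad\text{on }P_0.$$

Up to an additive constant, an affine function is a uniform limit on $P$ of weighted distances to a remote point. So there is a function $\Psi$, equal to a constant plus a Weber function with at most $N+1$ foci, such that $|\Psi-(\Phi-E_0)|\le\varepsilon/20$ on $P$.

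Take $z=x^*/2$ and $P'=z+(1-\varepsilon)(P-z)$. On $P'$ we have $\Phi\le r-\varepsilon/2$ and $|t|\le1-\varepsilon/2$. It remains to handle the two tips of $P$.

*Case $h(0)\ge\varepsilon^2$.* The function $D_{Z^0,u}$ has Lipschitz constant at most $C/(1+\|u\|)$ on $P$, while $\sigma(u)\ge\varepsilon^4/(1+\|u\|)$. So $E_0$ is $CJ\varepsilon^{-4}$-Lipschitz on $P$. Every $x\in P$ is within $2\varepsilon^6$ of $(1-\varepsilon^6)x\in P_0$. Hence $|E_0|\le\varepsilon/10$ on all of $P$. Put $K=P$.

*Case $h(0)<\varepsilon^2$.* Let $a=1-\varepsilon/4$, and add to $\Psi$ the nonnegative function
$$\frac4\varepsilon\big(\|x-ae\|+\|x+ae\|-2a\big).$$
This function is at most $64\varepsilon^2$ on $P'$, where $\|y\|\le2\varepsilon^2$. It is at least $1$ where $|t|=1-\varepsilon^6$. Recall also that $\Phi\ge r-1$ everywhere. Put $K=P_0$.

In both cases $\Psi<r-\varepsilon/4$ on $P'$ and $\Psi>r-\varepsilon/4$ on $\partial K$. The convex set $Q=\{\Psi\le r-\varepsilon/4\}$ therefore satisfies $P'\subseteq Q\subseteq K$. It is a polyellipsoid with at most $N+3$ foci. ∎

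In particular, suppose that $P$ covers a set of demand points. Then the dilation of $Q$ by $1/(1-\varepsilon)$ about $z$ also covers them, and it lies inside the same dilation of $P$.

## 5. On the optimality of the exponent

In this section we show that the exponent in Theorem 3 is sharp. A competing polyellipsoid may have arbitrary foci, weights and radius, and only its boundary is known. We therefore first recover some moments of its foci from that boundary.

We write $\|\cdot\|_*$ for the nuclear norm. The following lemma is an instance of the trace-norm argument of [21].

**Lemma 5.** *There is $\xi\in\{\pm1\}^{n\times n}$ such that every real matrix agreeing with $\xi$ in at least $3n^2/4$ entries has nuclear norm at least $n^{3/2}/C$.*

*Proof.* Let $\xi$ be uniformly random, and let $[\,\cdot\,]$ denote truncation to $[-1,1]$. The contraction principle [17] gives
$$\mathbb E\sup_{\|Y\|_*\le\lambda}\sum_{a,b}\xi_{ab}[Y_{ab}]\le\lambda\,\mathbb E\|\xi\|\le C\lambda\sqrt n .$$
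For $\lambda=n^{3/2}/(3C)$ this is less than $n^2/2$. A matrix agreeing with $\xi$ in $3n^2/4$ entries makes the sum at least $n^2/2$. ∎

**Theorem 4.** *For every sufficiently small $\varepsilon$ there is a polyellipsoid $P$ such that every polyellipsoid $Q$ satisfying (7) for some $z\in P$ has at least $\varepsilon^{-4/3}/(C\log^8(1/\varepsilon))$ foci.*

*Proof.* Let $\varepsilon'=\varepsilon\log^6(1/\varepsilon)$ and $n=\lfloor c\,(\varepsilon')^{-2/3}\rfloor$, where $c$ is a small absolute constant. For small $\varepsilon$ we have $n^{-2}\le\varepsilon\le n^{-1}$. Take $\xi$ from Lemma 5.

In dimension $n^2+2n+1$, let $P$ have radius $\sqrt2$ and the $2n^2$ foci
$$\pm(e_a+\xi_{ab}e_{n+b})/\sqrt2,\qquad1\le a,b\le n,$$
with equal weights summing to one. Over the foci, $\langle x,u\rangle$ has mean zero and mean square at most $\|x\|^2/n$. Hence
$$\Big(1-\frac1{2n}\Big)\sqrt{1+\|x\|^2}\le\Phi(x)\le\sqrt{1+\|x\|^2}.$$
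Thus $B\subseteq P\subseteq(1+C/n)B$, where $B$ is the unit ball.

Suppose that $Q=\{x:\sum_{j=1}^k\omega_j\|x-u_j\|\le r'\}$ satisfies (7) with $k\le n^2/64$. Comparing support functions gives $(1-3\varepsilon)P\subseteq Q\subseteq P$.

*Step 1: from the boundary to moments.* Let $e_*$ be a unit vector orthogonal to $\mathbb R^{2n}$ and to all $u_j$. Put
$$R_j=\sqrt{1+\|u_j\|^2},\qquad v_j=2u_j/R_j^2 .$$
Scale the weights and $r'$ so that $\sum\omega_j/R_j=1$. Let $\nu$ be the measure with mass $\omega_jR_j$ at $v_j$. Then $\|v_j\|\le1$ and $\int\|v\|^2d\nu\le4$.

For $x\in\mathbb R^{2n}$ with $\|x\|\le1/2$, parametrize the ray $x+\mathbb R_+e_*$ by the squared norm $s$ of its points. On this ray, the Weber function of $Q$ is
$$f(x,s)=\sum_j\omega_jR_j\sqrt{1+(s-1)/R_j^2-\langle x,v_j\rangle}.$$
The ray leaves $P$ at $s=S(x)$, where $S$ is even and $S=1+O(1/n)$. It leaves $Q$ at $S(x)+O(\varepsilon)$. Indeed, $2x\in P$, so $x+\lambda e_*\in P$ implies $x+(1-6\varepsilon)\lambda e_*\in(1-3\varepsilon)P$.

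Define
$$\Theta(x)=f(0,1)-\frac{f(x,1)+f(-x,1)}2=\sum_{l\ge1}\Big|\binom{1/2}{2l}\Big|\int\langle x,v\rangle^{2l}d\nu .$$
For $s=1+O(1/n)$ we have
$$\partial_sf=\frac12\sum_j\frac{\omega_j}{R_j}\Big(1+\frac{s-1}{R_j^2}-\langle x,v_j\rangle\Big)^{-1/2}=O(1).$$
So $f(x,1)=r'+O(1/n)$ and $\Theta=O(1/n)$. All terms of $\Theta$ are nonnegative, hence $\int\langle x,v\rangle^2d\nu=O(1/n)$.

Since $R_j\ge1$, this improves the derivative estimate to
$$\partial_sf=\tfrac12+\tfrac14\langle x,\bar v\rangle+O(1/n),\qquad\bar v=\sum\omega_jv_j/R_j .$$
Therefore
$$r'=f(x,1)+(S(x)-1)\big(\tfrac12+\tfrac14\langle x,\bar v\rangle\big)+O(\varepsilon).$$
Averaging over $\pm x$ gives $\Theta(x)=\frac12(S(x)-S(0))+O(\varepsilon)$.

The same computation applies to $P$ itself, whose measure $\nu_0$ has mass $1/n^2$ at each focus. So, for unit $x\in\mathbb R^{2n}$ and $|t|\le1/2$,
$$\sum_{l\ge1}\Big|\binom{1/2}{2l}\Big|\,t^{2l}\int\langle x,v\rangle^{2l}d(\nu-\nu_0)=O(\varepsilon).$$
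The coefficients are bounded, so the series can be truncated at degree $O(\log(1/\varepsilon))$ with error $O(\varepsilon)$. By V. A. Markov's inequality, a polynomial of degree $D$ bounded by one on $[-1,1]$ has its $i$-th coefficient at most $D^i$ in modulus. Hence the integrals with $l\le3$ are $O(\varepsilon')$. By polarization,
$$\int\prod_{i=1}^{2l}\langle x_i,v\rangle\,d(\nu-\nu_0)=O(\varepsilon')\qquad\text{for }l=1,2,3\text{ and unit }x_i\in\mathbb R^{2n}.\tag{8}$$

*Step 2: the moments force many foci.* Let $p,q\in\mathbb R^n$ be the first and second blocks of $n$ coordinates of $\sqrt2\,v$. With cubes taken coordinatewise, put
$$\Pi(v)=\|p^3-p\|^2+\|q^3-q\|^2,$$
$$M(v)=p^3q^T+p(q^3)^T-pq^T=p^3(q^3)^T-(p^3-p)(q^3-q)^T .$$
We have $\int\Pi\,d\nu_0=0$ and $\int M\,d\nu_0=2\xi/n^2$. Integrate the first expression for $M$ against $\nu-\nu_0$. By (8), each of its three terms gives a matrix whose rows, or whose columns, have norm $O(\varepsilon')$. Also, $\Pi$ is a sum of $6n$ terms covered by (8). Hence
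$$\Big\|\int M\,d\nu-\frac{2\xi}{n^2}\Big\|_*\le Cn\varepsilon',\qquad\int\Pi\,d\nu\le Cn\varepsilon'.$$

Let $p_1,q_1$ retain only the coordinates of $p,q$ of modulus at least $1/2$. There are at most eight of these in total. Since $|t^3-t|\ge\frac34|t|$ for $|t|<1/2$, we have
$$\|p^3-p_1^3\|\le\|p-p_1\|^2\le2\Pi(v),$$
and likewise for $q$. The second expression for $M$ now gives
$$\|M(v)-p_1^3(q_1^3)^T\|_*\le C\,\Pi(v).$$
The matrix $p_1^3(q_1^3)^T$ has at most $16$ nonzero entries.

Integrating against $\nu$, we find a matrix $Y$ with at most $16k\le n^2/4$ nonzero entries and $\|\xi-Y\|_*\le Cn^3\varepsilon'$. Lemma 5 then gives $n^{3/2}\varepsilon'\ge1/C$, which is false for small $c$. Therefore $k>n^2/64$. ∎

## 6. Extensions

We now examine which results survive for more general covering shapes.

### 6.1. Weighted demand points

The inequality in Theorem 1 uses only Helly's theorem and Lemma 1 for each $f_a$. So it remains valid when every demand point has its own foci and weights.

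In particular, Corollary 1 holds for the weighted Euclidean one-center problem. This removes the dependence on the weights from the core-set size in [15]. For balls of unequal radii, the case $m=2$ of Theorem 1 is the classical expansion constant of Euclidean space; see [11].

### 6.2. Ordered median polyellipsoids

For $\lambda_1\ge\dots\ge\lambda_k\ge0$ with $\lambda_1>0$, the ordered median polyellipsoids of [5] are the sublevel sets of
$$\Phi^\lambda(x)=\max_\pi\sum_i\lambda_i\omega_{\pi(i)}\|x-u_{\pi(i)}\|,$$
where $\pi$ runs over all permutations.

**Theorem 5.** *Theorem 1 and Corollary 1 hold for ordered median polyellipsoids. On the other hand, $j$ foci do not suffice to approximate all ordered median polyellipsoids in $\mathbb R^{2j}$ within any constant factor.*

*Proof.* Any $g\in\partial\Phi^\lambda(z)$ is a subgradient at $z$ of a convex combination $f$ of the sums that are active at $z$. This $f$ is a Weber function with $f\le\Phi^\lambda$ and $f(z)=\Phi^\lambda(z)$. So Lemma 1 holds for $\Phi^\lambda$. Moreover, $\Phi^\lambda$ differs from a multiple of the norm by a bounded function. The proof of Theorem 1 therefore applies, including sharpness.

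For $\lambda=(1,0,\dots,0)$ and equal weights, we obtain all finite intersections of congruent balls. These approximate the box $[-1,1]^j\times[-\delta,\delta]^j$. A body with at most $j$ foci has the same width in all directions orthogonal to their affine hull. Those directions span a subspace of dimension at least $j+1$, which meets both factors $\mathbb R^j$ nontrivially. The box has width at least $2$ along the first factor and at most $2\delta\sqrt j$ along the second. Let $\delta\to0$. ∎

## 7. Conclusions

We have determined how much of its input a Euclidean enclosing polyellipsoid needs when a relative error $\varepsilon$ is allowed. The optimal number of demand points is $\lceil1/(2\varepsilon+\varepsilon^2)\rceil+1$, as for a ball. Two foci give the shape up to an absolute constant. The optimal number of foci for error $\varepsilon$ is $\varepsilon^{-4/3}$, up to logarithmic factors.

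We have not determined those logarithmic factors, nor the best constant in Theorem 2. Other open directions are the same questions for $\ell_p$ norms, and a dimension-free iteration bound for the unmodified decomposition algorithm of [5].
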